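# INSTANCE-OPTIMAL RISK BOUNDS FOR SPARSE TARGET CALIBRATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study regression on a target domain that is observed at only a few label levels, when the conditional feature distributions are Lipschitz in the label for the 1-Wasserstein distance. The existing guarantee is a sum of calibration errors, source–target discrepancies and a coverage term. We first determine the best possible bound in terms of the calibration errors and Lipschitz constants. It has no discrepancy term and needs no assumption on the source. We then give a bound that is within a universal constant of the true worst-case risk on every instance with finitely supported calibration distributions, for all levels, weights and dimensions. A second-order cone program of polynomial size minimizes this bound over all measurable predictors, and the guarantee extends to general distributions by approximation. On explicit instances the minimax risk tends to zero, while the earlier bound is at least 1/7 for every prediction head.

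## 1 Introduction

A model that predicts a physical quantity often has to be moved to a new machine or sensor. Calibration experiments in the new domain may cover only a few values of that quantity, although the model will be used at all of them.

Anonymous (2026) formalized this problem as *sparse target calibration*. Their main result, Theorem 2, surrounds each unseen level with a Wasserstein ball centered at a source distribution, and bounds the resulting risk through the Lipschitz constant of the prediction head. Their lower bound concerns the recovery of unseen distributions. It does not say how close the risk bound is to the best achievable prediction error.

The gap can be large. The balls contain distributions that the calibration data rule out. They also ignore the constraints between unseen levels, and a global Lipschitz constant charges every level for sensitivity that may occur at one location. Avoiding these losses means optimizing over all predictors against all admissible curves of distributions, and both sets are infinite-dimensional. We show that, up to a constant factor, it suffices to consider curves that return to a small explicit set of points between moves.

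Our contributions are:

- We find the optimal risk bound in terms of the calibration errors and Lipschitz constants. It is never larger than the earlier bound and holds under fewer assumptions (Theorem 1).
- We give a bound that matches the worst-case risk within a factor of 70 on each instance (Theorem 2). A cone program of polynomial size yields a predictor within the same factor of the minimax risk (Theorem 3). A simpler program achieves the factor 5 for equally spaced, equally weighted levels.
- We show that the earlier bound, even with its best head, can exceed the minimax risk by a factor proportional to the number of levels (Proposition 2).

## 2 Related Work

**Domain adaptation.** Classical bounds control target risk by source risk and a discrepancy (Ben-David et al., 2010). Redko et al. (2017) give Wasserstein versions. The model studied here is due to Anonymous (2026), and we know of no sharper guarantee for it than theirs.

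**Distributionally robust optimization.** Duality for one Wasserstein ball is developed by Mohajerin Esfahani & Kuhn (2018) and Gao & Kleywegt (2023). We borrow from this literature the device of sending a small mass far away. Rychener et al. (2024) prove duality for intersections of balls, which describe a single unseen level in our model. Keehan et al. (2025) study robust decisions under Wasserstein drift, and Anderson & Keehan (2025) estimate drifting distributions by network flows. In our problem one unrestricted predictor incurs loss along an entire unknown chain.

**Unrestricted predictors.** For the feature-based newsvendor problem with one Wasserstein ball, Zhang et al. (2024) optimize over all policies by solving a finite problem and extending its solution. We follow this pattern, with an envelope formula in the manner of McShane (1934). The new step is the reduction of a chain to finitely many points. It uses the square-summability over dyadic scales of a curve's deviations from a line, an idea familiar from Jones (1990). We prove the version that we need.

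## 3 Problem Formulation

Let $\mathcal C=\{c_1<\dots<c_K\}\subset\mathbb R$, $K\ge2$, be the levels, with probability weights $\pi_c$. The calibration set $\mathcal A\subseteq\mathcal C$ is nonempty, and $\mathcal U=\mathcal C\setminus\mathcal A$. Write $a(c)$ for a calibration level nearest to $c$, and put

$$\alpha_a=\sum_{c:\,a(c)=a}\pi_c,\qquad \rho(\mathcal A)=\sum_c\pi_c|c-a(c)|.$$

Fix a representation with values in Euclidean $\mathbb R^d$, and let $Q^c$ be its target distribution at level $c$. All distributions have finite first moments. For some $L>0$ we assume

$$W_1(Q^c,Q^{c'})\le L|c-c'|\qquad(c,c'\in\mathcal C).\tag{1}$$

A Borel predictor $f:\mathbb R^d\to\mathbb R$ has risks

$$R_c(f,\mathbf Q)=\int|f-c|\,dQ^c,\qquad \mathcal R(f,\mathbf Q)=\sum_c\pi_cR_c(f,\mathbf Q).$$

Let $\mathfrak Q$ be the set of families $\mathbf Q=(Q^c)$ that satisfy (1) and agree with the target on $\mathcal A$. The worst-case and minimax risks of the instance are

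$$V(f)=\sup_{\mathbf Q\in\mathfrak Q}\mathcal R(f,\mathbf Q),\qquad V^\star=\inf_{f\text{ Borel}}V(f).$$

Thus $V(f)$ is the smallest guarantee for $f$ that follows from (1) and the calibration distributions. We write $r_a=R_a(f,\mathbf Q)$ for the calibration errors.

The setting of Anonymous (2026), for any fixed adapter, is the case where $Q^c$ is the adapted distribution, $L=L_t$, and $f$ is an $L_H$-Lipschitz head. They also assume that source distributions $P^c$ satisfy (1) with constant $L_s$, and set $\Delta(a)=W_1(Q^a,P^a)$. Their robust risk $\mathcal R^{\rm robust}$ replaces each $R_u$, $u\in\mathcal U$, by its supremum over

$$\mathbb B(u)=\{\nu:W_1(\nu,P^u)\le\Delta(a(u))+(L_s+L)|u-a(u)|\}.$$

Their main theorem states that

$$\mathcal R\le\mathcal R^{\rm robust}\le\sum_a\alpha_ar_a+2L_H\sum_a(\alpha_a-\pi_a)\Delta(a)+\bigl(1+L_H(2L_s+L)\bigr)\rho(\mathcal A).\tag{2}$$

Our minimax statements refer to the one representation in which (1) is assumed. If this is the adapter's input, then $f$ ranges over all compositions of an adapter and a head.

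## 4 Distributionally Robust Risk Bounds

### 4.1 A Least Favorable Target

Let $\mathcal F$ be the class of all Lipschitz functions from $\mathbb R^d$ to $[c_1,c_K]$. A standard minimax argument shows that $V^\star$ is unavoidable even for a learner who is told the whole target family.

**Lemma 1 (Least favorable family).**

$$V^\star=\inf_{f\in\mathcal F}V(f)=\max_{\mathbf Q\in\mathfrak Q}\ \inf_{f\text{ Borel}}\mathcal R(f,\mathbf Q).$$

Appendix A contains the proof.

### 4.2 The Optimal Bound from Calibration Errors

For an $L_H$-Lipschitz predictor, put $\Lambda=L_HL$ and

$$B(c)=\min_w\Bigl\{\sum_{a\in\mathcal A}w_a\bigl(r_a+\Lambda|c-a|\bigr)+\Bigl|c-\sum_{a\in\mathcal A}w_aa\Bigr|\Bigr\},\tag{3}$$

where $w$ ranges over probability vectors on $\mathcal A$.

**Theorem 1 (Optimal calibration-error bound).** *Let $f$ be $L_H$-Lipschitz, with $L_H>0$.*

*(i) Every $\mathbf Q\in\mathfrak Q$ satisfies $R_c(f,\mathbf Q)\le B(c)$ for all $c$, with equality on $\mathcal A$. Moreover,*

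$$V(f)\le\sum_c\pi_cB(c)\le\sum_a\alpha_ar_a+(1+L_HL)\rho(\mathcal A).\tag{4}$$

*(ii) Let $\tilde f(z)=L_Hz_1$. For every $\varepsilon>0$ there is a family $\tilde{\mathbf Q}$ satisfying (1) such that $|R_c(\tilde f,\tilde{\mathbf Q})-B(c)|\le\varepsilon$ for all $c\in\mathcal C$ simultaneously.*

The proof is in Appendix B. Already the last expression in (4) removes both source terms from (2). By (ii), for given levels, weights, $L_H$ and $L$, no valid bound that is a continuous function of $(r_a)$ is ever smaller than $\sum_c\pi_cB(c)$. Further improvement must use more information about the instance.

### 4.3 Chains and Their Skeletons

A *block* consists of end distributions $\mu,\mu'$, levels $u_1,\dots,u_m$ with weights $\pi_k=\pi_{u_k}$, and budgets $b_0,\dots,b_m\ge0$. A *chain* is a sequence $\nu_0=\mu,\nu_1,\dots,\nu_{m+1}=\mu'$ with $W_1(\nu_k,\nu_{k+1})\le b_k$. The *value* of the block is the supremum of $\sum_{k=1}^m\pi_k\int|f-u_k|\,d\nu_k$ over chains.

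It suffices to impose (1) on consecutive levels. Hence $V(f)$ is the sum of the values of the following blocks.

- A run of unseen levels between consecutive calibration levels $a<a'$ has ends $Q^a,Q^{a'}$. Its budgets are $L$ times the successive spacings.
- A run beyond an extreme calibration level $a$ is listed by increasing distance from $a$, and both ends are $Q^a$. The first $m$ budgets are $L$ times the spacings. The last is $b_m=L|u_m-a|$, which is a redundant constraint.
- A calibration level $a$ has $m=1$, $u_1=a$, both ends $Q^a$, and zero budgets.

Suppose now that the calibration distributions are finitely supported, as empirical distributions are. Section 5.2 treats the general case. For a block with $m\ge2$, let $N$ be the least integer such that

$$2^{-N}\sum_kb_k\le\tfrac14\min(b_0,b_m).\tag{5}$$

Define a grid in $[0,1]$ by

$$t_j=0\ \ (j\le-N),\qquad t_j=2^{j-1}\ \ (-N<j\le0),\qquad t_j=1-t_{-j}\ \ (j>0).$$

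The *skeleton* of the block is the finite set

$$S=\{x+t_j(y-x):x\in\operatorname{supp}\mu,\ y\in\operatorname{supp}\mu',\ j\in\mathbb Z\}.$$

For $m=1$, take $S=\operatorname{supp}\mu\cup\operatorname{supp}\mu'$.

### 4.4 An Instance-Optimal Full-Target Bound

A *certificate* for $f$ on a block consists of numbers $\lambda_0,\dots,\lambda_m\ge0$ and functions $h_0,\dots,h_m:S\to\mathbb R$ such that

$$\sum_{k=i+1}^j\pi_k|f(z)-u_k|\le h_i(p)-h_j(q)+\lambda_i\|z-p\|+\lambda_j\|z-q\|\tag{6}$$

for all $0\le i\le j\le m$, $p,q\in S$ and $z\in\mathbb R^d$. Its *cost* is

$$\int h_0\,d\mu-\int h_m\,d\mu'+\sum_{k=0}^m\lambda_kb_k.\tag{7}$$

Inequality (6) accounts for mass that leaves $p$, stays at $z$ during levels $u_{i+1},\dots,u_j$, and then moves to $q$. Let $J(f)$ be the infimum of the total cost of certificates on all blocks, with $\inf\emptyset=\infty$. Put $J^\star=\inf_{f\text{ Borel}}J(f)$.

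**Theorem 2 (Instance-optimal robust bound).** *Assume (1) and finitely supported calibration distributions. For every Borel predictor $f$ and every $\mathbf Q\in\mathfrak Q$,*

$$\mathcal R(f,\mathbf Q)\le V(f)\le70\,J(f).$$

*For every bounded continuous $f$, also $J(f)\le V(f)$. Consequently,*

$$J^\star\le V^\star\le70\,J^\star.$$

Appendices C and D contain the proof. There is no additive error, and the constant does not depend on the dimension, levels, weights or calibration distributions.

The theorem includes the case $W_1(Q^a,Q^{a'})=L|a-a'|$, where no transport budget is left for detours. This is the source of the difficulty. When a path is rerouted through the skeleton, it is not enough to preserve its length up to a constant factor. We must preserve its *excess* length over the straight segment.

## 5 From the Bound to a Near-Minimax Predictor

### 5.1 A Finite Convex Program

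Let $n$ be the total number of calibration support points, and let $\kappa=(c_K-c_1)/\min_k(c_{k+1}-c_k)$. Each inequality (6) involves $f$ at just one point, so $f$ can be eliminated.

**Theorem 3 (Optimization over all predictors).** *The number $J^\star$ is the infimum of an explicit second-order cone program whose numbers of variables and constraints are polynomial in $n$, $K$, $d$ and $\log(2\kappa)$. Any feasible point of cost at most $J^\star+\xi$ gives an explicit $\hat f\in\mathcal F$ with*

$$V(\hat f)\le70\,(V^\star+\xi).$$

Appendix E gives the program and the predictor.

A smaller program is available for regular designs. Define

$$U(f)=\sum_c\pi_c\sup\Bigl\{\int|f-c|\,d\nu:\ W_1(\nu,Q^a)\le L|c-a|\text{ for all }a\in\mathcal A\Bigr\}.$$

The triangle inequality gives $V\le U\le\mathcal R^{\rm robust}$. It also shows that only the nearest calibration level on each side of $c$ matters. Thus $U$ is a sum of values of blocks with $m=1$.

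**Proposition 1 (Regular designs).** *If the levels in $\mathcal C$ are equally spaced and equally weighted, then $U(f)\le5V(f)$ for every $\mathcal A$ and every Borel $f$. For finitely supported calibration distributions, a $\xi$-optimal point of the program built from the blocks of $U$ gives $V(\hat f)\le5V^\star+\xi$.*

### 5.2 Estimated Calibration Distributions

Let the $Q^a$ be arbitrary, and let $\hat Q^a$ be finitely supported with $W_1(\hat Q^a,Q^a)\le\varepsilon$. In every block of Section 4.3, replace the ends by their estimates and add $\varepsilon$ to $b_0$ and $b_m$. Let $\hat f$ come from a $\xi$-optimal point of the resulting program. Below, $V$ and $V^\star$ refer to the true distributions.

**Corollary 1 (General distributions).** *The risk $V(\hat f)$ is at most 70 times the computed cost, and*

$$\limsup_{\varepsilon,\xi\to0}V(\hat f)\le70V^\star.$$

*Suppose also that, for some $\eta\in(0,1]$, we have $W_1(Q^a,Q^{a'})\le(1-\eta)L|a-a'|$ on $\mathcal A$ and $2\varepsilon\le\eta L\min_k(c_{k+1}-c_k)$. Then*

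$$V(\hat f)\le140\inf_{f\in\mathcal F}\{V(f)+\varepsilon\operatorname{Lip}(f)\}+70\xi.$$

Proposition 1 and Corollary 1 are proved in Appendix F.

## 6 Separating Examples

Let $q\ge2$ be even. Take the equally weighted levels $\mathcal C=\{k/(3q):0\le k\le3q\}$ and the calibration set $\mathcal A=\{k/q:0\le k\le q\}$.

**Proposition 2 (Unbounded improvements).** *There are instances in $\mathbb R^2$ with the following properties.*

*(a) $V^\star\le1/q$, while $\mathcal R^{\rm robust}\ge1/7$ for every head and every source family.*

*(b) $V^\star=O(q^{-1}\log q)$, while $\sum_c\pi_cB(c)=\Omega(q^{-1/2})$ uniformly over Lipschitz heads. Here the calibration distributions use at most half of the transport budget.*

The proof is in Appendix G. In (a), both bounds in (2) are of the same order as the error of a constant predictor, whereas Theorem 3 certifies risk $O(1/q)$. Part (b) shows that even the optimal bound based on a global Lipschitz constant can lose a polynomial factor.

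## 7 Conclusion

Under Wasserstein regularity across levels, (3) is the optimal guarantee from calibration errors. The calibration distributions themselves determine a convex program that approximates the minimax risk within a universal constant. Neither result uses source alignment, which may still help under additional assumptions linking the domains.

We have not optimized the constant 70. The program's size is a polynomial of high degree, and we make no claim about its practical speed. Whether a factor $1+\varepsilon$ is possible at polynomial size remains open.

---

The appendices use the following standard facts (Villani, 2009). The distance $W_1(\mu,\nu)$ is the supremum of $\int g\,d(\mu-\nu)$ over 1-Lipschitz $g$. It is jointly convex and weakly lower semicontinuous, and the curve $t\mapsto(1-t)\mu+t\nu$ has constant speed $W_1(\mu,\nu)$. By gluing optimal couplings, every chain is the sequence of marginals of a random path $(Z_k)$ with $\mathbb E\|Z_{k+1}-Z_k\|\le b_k$.

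We also use the minimax theorem of Sion (1958): infimum and supremum commute for a separately continuous convex–concave function on two convex sets, one of which is compact.

## A Compactness and the Minimax Identity

*Proof of Lemma 1.* By (1), the families in $\mathfrak Q$ have uniformly bounded first moments and are therefore tight. The set $\mathfrak Q$ is also convex and weakly closed, hence compact. On $\mathcal F\times\mathfrak Q$ the risk is convex and sup-norm continuous in $f$, and affine and weakly continuous in $\mathbf Q$. Thus

$$\inf_{f\in\mathcal F}V(f)=\max_{\mathbf Q}\inf_{f\in\mathcal F}\mathcal R(f,\mathbf Q),$$

where the maximum exists by upper semicontinuity.

Clipping a predictor to $[c_1,c_K]$ does not increase its loss. Bounded Borel functions can be approximated in $L^1(\sum_cQ^c)$ by Lipschitz functions. So the inner infimum may be taken over all Borel $f$. The right side is then at most $V^\star$, and the left side is at least $V^\star$. ∎

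**Lemma 2 (Continuity in the budgets).** *Fix a bounded continuous $f$ and a block that has a chain. Let $\phi(b)$ be its value as a function of the budgets. Then $\phi(b+\delta\mathbf 1)\to\phi(b)$ as $\delta\downarrow0$.*

*Proof.* Choose nearly optimal chains along a sequence $\delta\downarrow0$. They are tight, and any weak subsequential limit is a chain with budgets $b$. The losses converge along the subsequence, so the limit of the values is at most $\phi(b)$. Monotonicity gives the reverse inequality. ∎

## B Proof of the Optimal Calibration-Error Bound

*Proof of Theorem 1(i).* For any probability vector $w$,

$$|f(z)-c|\le\sum_aw_a|f(z)-a|+\Bigl|c-\sum_aw_aa\Bigr|.$$

The function $|f-a|$ is $L_H$-Lipschitz, so

$$\int|f-a|\,dQ^c\le r_a+\Lambda|c-a|.\tag{8}$$

Hence $R_c\le B(c)$. Choosing $w$ concentrated at $a(c)$ gives (4) and $B(a)\le r_a$. ∎

*Proof of Theorem 1(ii).* For $\theta\in[-1,1]$, define

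$$\Gamma_c(\theta)=\min_{a\in\mathcal A}\{r_a+\Lambda|c-a|-\theta a\}.$$

Write the absolute value $|c-\sum_aw_aa|$ in (3) as a maximum over $\theta$. The minimax theorem gives $B(c)=\max_\theta\{\theta c+\Gamma_c(\theta)\}$.

Except at finitely many $\theta$, the minimizing level is unique. Call it $Y_c(\theta)$, so that $\Gamma_c'=-Y_c$. Take $\theta$ uniform on $[-1,1]$. Then

$$\mathbb EY_c=\tfrac12\bigl(\Gamma_c(-1)-\Gamma_c(1)\bigr).$$

Put $\tau_c=\frac12(\Gamma_c(-1)+\Gamma_c(1))$. By (8), for all $a,a'\in\mathcal A$,

$$|a-a'|\le r_a+\Lambda|c-a|+r_{a'}+\Lambda|c-a'|,$$

and therefore $\tau_c\ge0$.

The concave function $\theta c+\Gamma_c(\theta)$ has derivative $c-Y_c$. Its total variation is twice its maximum minus its two endpoint values. Hence

$$\mathbb E|Y_c-c|=B(c)-\tau_c.\tag{9}$$

For $a<a'$, the difference $|c-a'|-|c-a|$ is nonincreasing in $c$. If $a'$ is strictly better than $a$ in the definition of $\Gamma_c(\theta)$, it therefore remains so for larger $c$. This is the monotonicity argument of Topkis (1978), and it gives $Y_c\le Y_{c'}$ almost surely for $c<c'$. Using $\frac12|s-t|+\frac12|s+t|=\max(|s|,|t|)$, we obtain

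$$\mathbb E|Y_{c'}-Y_c|+|\tau_{c'}-\tau_c|=\max_{\theta=\pm1}|\Gamma_{c'}(\theta)-\Gamma_c(\theta)|\le\Lambda|c'-c|.\tag{10}$$

For $0<\delta<1$, set

$$\mu_c=(1-\delta)\operatorname{Law}(Y_c)+\delta\operatorname{Law}(c_K+\tau_c/\delta),$$

where the second law is a point mass. By (10), $W_1(\mu_c,\mu_{c'})\le\Lambda|c-c'|$. By (9),

$$\int|y-c|\,d\mu_c(y)=B(c)+\delta\bigl(c_K-c-\mathbb E|Y_c-c|\bigr),$$

which is within $\delta(c_K-c_1)$ of $B(c)$. Let $\tilde Q^c$ be the image of $\mu_c$ under $y\mapsto(y/L_H,0,\dots,0)$, and take $\delta$ small. ∎

## C The Path Inequality

Fix a block with $m\ge2$ and a certificate for $f$. Put $\lambda_*=\min_k\lambda_k$ and $\bar\lambda_k=\lambda_k-\lambda_*$. Consider any path $z_0,\dots,z_{m+1}$ with $z_0=x\in\operatorname{supp}\mu$ and $z_{m+1}=y\in\operatorname{supp}\mu'$. Write

$$\ell_k=\|z_{k+1}-z_k\|,\qquad \ell=\sum_{k=0}^m\ell_k,\qquad D=\|y-x\|,\qquad T=h_0(x)-h_m(y)+\lambda_*D.$$

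**Lemma 3 (Path inequality).** *We have $T\ge0$ and*

$$\frac12\sum_{k=1}^m\pi_k|f(z_k)-u_k|\le4T+35\lambda_*(\ell-D)+\frac{21}2\sum_{k=0}^m\bar\lambda_k\ell_k+2^{1-N}\ell(\bar\lambda_0+\bar\lambda_m).$$

*Proof.* Taking $z=p=q$ in (6) shows that $h_k(p)$ is nonincreasing in $k$. Taking $i=j$ and $z=p$ shows that $h_k$ is $\lambda_k$-Lipschitz on $S$. For an index with $\lambda_k=\lambda_*$,

$$h_0(x)\ge h_k(x)\ge h_k(y)-\lambda_*D\ge h_m(y)-\lambda_*D.$$

Thus $T\ge0$. If $\ell=0$, the claim follows from (6) with $(i,j)=(0,m)$ and $z=p=q=x$.

Assume $\ell>0$. Parametrize the polygonal path by $\gamma:[0,1]\to\mathbb R^d$ at constant speed $\ell$. Then $z_k=\gamma(s_k)$, where $s_k=\ell^{-1}\sum_{i<k}\ell_i$, and edge $k$ occupies $[s_k,s_{k+1}]$.

*Step 1: one representative per scale.* For $-N\le j<N$, let $k_j$ minimize $\lambda_k$ among the edges that overlap $[t_j,t_{j+1}]$ in positive length. Set $k_j=0$ for $j<-N$ and $k_j=m$ for $j\ge N$. The sequence $(k_j)$ is nondecreasing, and

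$$\ell\sum_{j=-N}^{N-1}\bar\lambda_{k_j}(t_{j+1}-t_j)\le\sum_k\bar\lambda_k\ell_k.\tag{11}$$

The sets $I_j=\{k:k_{j-1}<k\le k_j\}$ partition $\{1,\dots,m\}$. For $k\in I_j$,

$$t_{j-1}\le s_{k_{j-1}+1}\le s_k\le s_{k_j}\le t_{j+1}.$$

If $I_j$ is nonempty, let $f_-$ and $f_+$ be the least and greatest values of $f(z_k)$ on it. Then $|f(z_k)-u_k|\le|f_--u_k|+|f_+-u_k|$ for $k\in I_j$. One of the two extreme points is therefore a point $w_j=\gamma(\sigma_j)$, with $\sigma_j\in[t_{j-1},t_{j+1}]$, such that

$$\sum_{k\in I_j}\pi_k|f(w_j)-u_k|\ge\frac12\sum_{k\in I_j}\pi_k|f(z_k)-u_k|.\tag{12}$$

If $I_j$ is empty, take $\sigma_j=t_j$ and $w_j=\gamma(\sigma_j)$.

*Step 2: telescoping.* Put $p_j=x+t_j(y-x)\in S$ and $g_j=h_{k_{j-1}}(p_{j-2})$. Monotonicity gives $h_{k_j}(p_{j+2})\ge g_{j+4}$. By (6), the left side of (12) is at most

$$g_j-g_{j+4}+\lambda_{k_{j-1}}\|w_j-p_{j-2}\|+\lambda_{k_j}\|w_j-p_{j+2}\|.$$

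Only finitely many of these expressions are nonzero. We sum over $j\in\mathbb Z$, using

$$\sum_j(g_j-g_{j+4})=4\bigl(h_0(x)-h_m(y)\bigr),\qquad\sum_j\|p_{j+2}-p_{j-2}\|=4D.$$

The result is

$$\frac12\sum_k\pi_k|f(z_k)-u_k|\le4T+\lambda_*\sum_je_j+\sum_j\bar\lambda_{k_j}F_j,\tag{13}$$

where

$$e_j=\|w_j-p_{j-2}\|+\|w_j-p_{j+2}\|-\|p_{j+2}-p_{j-2}\|,$$

$$F_j=\|w_j-p_{j+2}\|+\|w_{j+1}-p_{j-1}\|.$$

*Step 3: the terms $F_j$.* The triangle inequality through $x$ gives

$$F_j\le\ell(t_{j-1}+t_{j+1}+2t_{j+2}).$$

For $-N\le j\le-1$, let $\omega=t_{j+1}-t_j$. Then $t_{j-1}\le\omega/2$, $t_{j+1}\le2\omega$ and $t_{j+2}\le4\omega$, so $F_j\le\frac{21}2\ell\omega$. Also $F_{-N-1}\le2^{1-N}\ell$, and $F_j=0$ for $j<-N-1$. The indices $j\ge0$ are handled symmetrically, through $y$. By (11),

$$\sum_j\bar\lambda_{k_j}F_j\le\frac{21}2\sum_k\bar\lambda_k\ell_k+2^{1-N}\ell(\bar\lambda_0+\bar\lambda_m).$$

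It remains to prove that $\sum_je_j\le35(\ell-D)$.

*Step 4: paths with $\ell\ge5D/4$.* Define

$$v(s)=\gamma(s)-x-s(y-x)=(1-s)(\gamma(s)-x)+s(\gamma(s)-y).$$

Then $\|v(s)\|\le2\ell s(1-s)$. The point $x+\sigma_j(y-x)$ lies between $p_{j-2}$ and $p_{j+2}$, so

$$0\le e_j\le2\|v(\sigma_j)\|\le4\ell\sigma_j(1-\sigma_j).\tag{14}$$

Separating the indices $j=-1,0,1$ and using symmetry,

$$\sum_j\sigma_j(1-\sigma_j)\le\frac34+2\sum_{j\le-2}t_{j+1}\le\frac74.$$

Hence $\sum_je_j\le7\ell$, which is at most $35(\ell-D)$ when $\ell\ge5D/4$.

*Step 5: paths with $\ell<5D/4$.* Here $D>0$. Inequality (14) still holds, so we may restrict to the finitely many indices with $0<\sigma_j<1$.

If $j\le1$, then $t_{j-2}\le t_{j-1}/2\le\sigma_j/2$. If $j\ge2$, then $1-t_{j-2}\ge2(1-t_{j-1})\ge2(1-\sigma_j)$. Together with the symmetric statements, this gives

$$\sigma_j-t_{j-2}\ge\min\{\sigma_j/2,\,1-\sigma_j\},\qquad t_{j+2}-\sigma_j\ge\min\{\sigma_j,\,(1-\sigma_j)/2\}.$$

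For a vector $\zeta\ne0$, the arithmetic–geometric mean inequality gives

$$\|\zeta\pm v\|\le\|\zeta\|\pm\frac{\langle\zeta,v\rangle}{\|\zeta\|}+\frac{\|v\|^2}{2\|\zeta\|}.$$

Apply this to

$$w_j-p_{j-2}=(\sigma_j-t_{j-2})(y-x)+v(\sigma_j),\qquad p_{j+2}-w_j=(t_{j+2}-\sigma_j)(y-x)-v(\sigma_j).$$

The linear terms cancel, leaving

$$e_j\le\frac{\|v(\sigma_j)\|^2}{2D}\Bigl(\frac1{\sigma_j-t_{j-2}}+\frac1{t_{j+2}-\sigma_j}\Bigr)\le\frac3{2D}\,\frac{\|v(\sigma_j)\|^2}{\sigma_j(1-\sigma_j)}.\tag{15}$$

To sum these bounds, consider the unit vectors

$$\varphi_s=\frac{\mathbf 1_{[0,s]}-s}{\sqrt{s(1-s)}}\in L^2[0,1].$$

Since $v(0)=v(1)=0$, we have $\int_0^1v'\varphi_s=v(s)/\sqrt{s(1-s)}$. With $o(s)=s/(1-s)$, direct integration gives

$$\langle\varphi_s,\varphi_{s'}\rangle=\sqrt{o(s)/o(s')}\qquad(s\le s').$$

The function $o$ at least doubles between consecutive grid points in $(0,1)$. For $j'\ge j+2$ we have $\sigma_j\le t_{j+1}\le t_{j'-1}\le\sigma_{j'}$, and hence

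$$0\le\langle\varphi_{\sigma_j},\varphi_{\sigma_{j'}}\rangle\le2^{-(j'-j-2)/2}.$$

Every row sum of the Gram matrix of $(\varphi_{\sigma_j})$ is therefore at most $3+2/(1-2^{-1/2})<10$. The matrix is symmetric with nonnegative entries, so its operator norm is at most 10. Applying this to each coordinate of $v'$ yields

$$\sum_j\frac{\|v(\sigma_j)\|^2}{\sigma_j(1-\sigma_j)}\le10\int_0^1\|v'\|^2=10(\ell^2-D^2).$$

By (15) and $\ell+D<9D/4$,

$$\sum_je_j\le15\,\frac{\ell+D}D\,(\ell-D)\le35(\ell-D).$$

Substituting Steps 3–5 into (13) proves the lemma. ∎

## D Proof of the Instance-Optimal Bound

We prove the first two assertions of Theorem 2 for one block, and then sum over blocks.

*Upper bound.* Fix a certificate and a chain, and realize the chain as a random path with $\mathbb E\ell_k\le b_k$.

If $m=1$, take expectations in (6) with $(i,j)=(0,1)$ and $(p,z,q)=(Z_0,Z_1,Z_2)$. The loss of the chain is at most the cost (7).

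If $m\ge2$, take expectations in Lemma 3. By (5), its last term contributes at most $\frac12(\bar\lambda_0b_0+\bar\lambda_mb_m)$. Half the loss of the chain is therefore at most

$$4\,\mathbb ET+35\lambda_*\Bigl(\sum_kb_k-\mathbb ED\Bigr)+11\sum_k\bar\lambda_kb_k.$$

The quantities $\mathbb ET$, $\lambda_*(\sum_kb_k-\mathbb ED)$ and $\sum_k\bar\lambda_kb_k$ are nonnegative, and their sum is exactly (7). So the loss is at most 70 times the cost.

*Lower bound.* Let $f$ be bounded and continuous. Let $\phi$ be as in Lemma 2, with value $-\infty$ at budgets that admit no chain. It is nondecreasing and bounded above, and it is concave because $W_1$ is jointly convex. For $\delta>0$, the point $b'=b+\delta\mathbf 1$ is interior to its domain. Thus $\phi$ has a supergradient $\lambda\ge0$ at $b'$.

For $x\in\operatorname{supp}\mu$ and $y\in\operatorname{supp}\mu'$, define the finite number

$$\Phi(x,y)=\sup_{z_0=x,\ z_{m+1}=y}\Bigl\{\sum_{k=1}^m\pi_k|f(z_k)-u_k|-\sum_{k=0}^m\lambda_k\|z_{k+1}-z_k\|\Bigr\}.$$

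Take any coupling of $\mu$ and $\mu'$, and attach a nearly optimal path to each pair. Let $b''$ be the vector of expected edge lengths. The expected expression in braces is at most

$$\phi(b'')-\lambda\cdot b''\le\phi(b')-\lambda\cdot b'\le\phi(b')-\lambda\cdot b.$$

So $\mathbb E\Phi\le\phi(b')-\lambda\cdot b$ under every coupling. Duality for the finite transportation problem gives functions $\psi,\chi$ with

$$\psi(x)-\chi(y)\ge\Phi(x,y),\qquad\int\psi\,d\mu-\int\chi\,d\mu'+\lambda\cdot b\le\phi(b').$$

For $p\in\mathbb R^d$, define

$$h_i(p)=\sup\Bigl\{\sum_{k=i+1}^m\pi_k|f(z_k)-u_k|-\sum_{k=i}^m\lambda_k\|z_{k+1}-z_k\|+\chi(z_{m+1})\Bigr\},$$

where the supremum is over paths with $z_i=p$ and $z_{m+1}\in\operatorname{supp}\mu'$. Each $h_i$ is finite and $\lambda_i$-Lipschitz, which gives (6) for $i=j$. For $i<j$, restrict to paths with $z_{i+1}=\dots=z_j=z$. This gives

$$h_i(p)\ge\sum_{k=i+1}^j\pi_k|f(z)-u_k|-\lambda_i\|z-p\|+h_j(z),$$

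and $h_j(z)\ge h_j(q)-\lambda_j\|z-q\|$. Hence (6) holds.

Finally, $h_0\le\psi$ on $\operatorname{supp}\mu$ and $h_m\ge\chi$ on $\operatorname{supp}\mu'$. The cost is thus at most $\phi(b+\delta\mathbf 1)$. Letting $\delta\downarrow0$ and using Lemma 2 proves $J(f)\le V(f)$.

*Minimax risk.* By Lemma 1, $J^\star\le\inf_{f\in\mathcal F}V(f)=V^\star$. Taking infima in the upper bound gives $V^\star\le70J^\star$. ∎

## E The Cone Program

*Proof of Theorem 3.* Clipping $f$ to $[c_1,c_K]$ preserves (6). Fix $z$ and write $y=f(z)$. The left side of (6) is the maximum of at most $m+1$ affine functions of $y$. The inequalities (6) for all blocks, together with $c_1\le y\le c_K$, therefore form a finite system

$$\beta_e\,y\le\Theta_e(z),\qquad e\in\mathcal E.\tag{16}$$

The $\beta_e$ are constants. Each $\Theta_e(z)$ is an affine function of the variables $h$, plus at most two terms of the form $\lambda_i\|z-p\|$.

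System (16) has a solution $y$ exactly when

$$\Theta_e(z)\ge0\quad(\beta_e=0),\qquad\frac{\Theta_e(z)}{\beta_e}+\frac{\Theta_{e'}(z)}{|\beta_{e'}|}\ge0\quad(\beta_e>0>\beta_{e'}).\tag{17}$$

In that case its largest solution is

$$\hat f(z)=\min_{e:\,\beta_e>0}\Theta_e(z)/\beta_e.\tag{18}$$

Thus $(\lambda,h)$ certifies some Borel predictor if and only if (17) holds for all $z$. It then certifies $\hat f$, which belongs to $\mathcal F$.

Each condition in (17) has the form

$$\tau+\sum_{i=1}^4\omega_i\|z-p_i\|\ge0\quad\text{for all }z,$$

with fixed points $p_i$, with $\tau$ affine in $h$, and with $\omega_i\ge0$ linear in $\lambda$. Write $\omega_i\|z-p_i\|=\max_{\|\zeta_i\|\le\omega_i}\langle\zeta_i,p_i-z\rangle$ and apply the minimax theorem. The condition is equivalent to the existence of $\zeta_1,\dots,\zeta_4\in\mathbb R^d$ with

$$\|\zeta_i\|\le\omega_i,\qquad\sum_i\zeta_i=0,\qquad\tau+\sum_i\langle\zeta_i,p_i\rangle\ge0.\tag{19}$$

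Minimizing the sum of the costs (7), subject to $\lambda\ge0$ and all the constraints (19), is a second-order cone program with infimum $J^\star$.

Each skeleton has $O(n^2\log(2\kappa))$ points. Hence $|\mathcal E|=O(K^3n^4\log^2(2\kappa))$, and there are at most $|\mathcal E|^2$ systems (19). For a feasible point of cost at most $J^\star+\xi$, Theorem 2 gives

$$V(\hat f)\le70(J^\star+\xi)\le70(V^\star+\xi).\qquad∎$$

## F Regular Designs and Estimated Distributions

*Proof of Proposition 1.* The calibration terms of $U$ and $V$ agree. Consider one run of unseen levels. After an affine change of labels and predictions, and a rescaling of weights, its levels are $1,\dots,M-1$ with unit weights. Let $V_0$ be its value and let $b$ be the budget for one step.

For each $k$, choose any $\nu_k$ allowed in the corresponding term of $U$, and let $\bar\nu$ be their average. By convexity, $\bar\nu$ is within $bM/2$ of both ends. Interpolate linearly from $\mu$ at position $0$ to $\bar\nu$ at $M/2$, and then to $\mu'$ at $M$. This is a chain, and it puts weight $\omega_k=\frac2M\min(k,M-k)$ on $\bar\nu$ at level $k$. Pairing $k$ with $M-k$ gives

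$$V_0\ge\sum_k\omega_k\int|f-k|\,d\bar\nu=\sum_k\omega_k\int\max\bigl\{|f-\tfrac M2|,\,|k-\tfrac M2|\bigr\}\,d\bar\nu.$$

We have $\sum_k\omega_k=\frac2M\lfloor M^2/4\rfloor\ge\frac{M-1}2$. We also have $\sum_k\omega_k|k-\frac M2|\ge\frac13\sum_k|k-\frac M2|$. Indeed, with $r=\lfloor M/2\rfloor$, this is equivalent to

$$\sum_{k=1}^r(6k-M)(M-2k)\ge0,$$

and the sum equals $2r(r-1)$ for even $M$ and $rM$ for odd $M$. Therefore

$$\sum_k\int|f-k|\,d\nu_k\le(M-1)\int|f-\tfrac M2|\,d\bar\nu+\sum_k|k-\tfrac M2|\le2V_0+3V_0.$$

This proves $U\le5V$.

For blocks with $m=1$, the upper bound in Appendix D has factor one. The predictor (18) therefore satisfies

$$V(\hat f)\le U(\hat f)\le\inf_{f\in\mathcal F}U(f)+\xi\le5V^\star+\xi.\qquad∎$$

*Proof of Corollary 1.* Let $\hat V$ be the total value of the modified blocks. Replacing the ends of an original chain by their estimates gives a modified chain, so $V\le\hat V$. Appendices D and E apply to the modified blocks. They show that $V(\hat f)$ is at most 70 times the computed cost, and that this cost is at most $\inf_{f\in\mathcal F}\hat V(f)+\xi$.

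Conversely, restoring the true ends of a modified chain exceeds the original $b_0$ and $b_m$ by at most $2\varepsilon$. Lemma 2 gives $\hat V(f)\to V(f)$ for each $f\in\mathcal F$. Lemma 1 then gives the asymptotic claim.

Under the additional assumptions, every unseen block has a chain with steps at most $(1-\eta)b_k$, obtained by mixing its two ends. Average this chain with a modified chain whose ends have been restored. The steps of the average are at most $b_k+\varepsilon-\eta b_k/2\le b_k$. Since losses are nonnegative, the modified value is at most twice the original one.

A modified calibration block has value at most $\pi_a(r_a+2\varepsilon\operatorname{Lip}(f))$. Hence $\hat V(f)\le2V(f)+2\varepsilon\operatorname{Lip}(f)$, which gives the last claim. ∎

## G Proof of the Separations

In both examples the target family is $Q^c=\delta_{x(c)}$ for a plane curve $x$. Every unseen level is at distance $\epsilon=1/(3q)$ from its unique nearest calibration level.

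*Proof of Proposition 2(a).* Take

$$x(c)=(\min(c,1-c),\ \epsilon c),\qquad L=\sqrt{1+\epsilon^2}.$$

Since $1/2\in\mathcal A$, consecutive calibration levels $a<a'$ satisfy $\|x(a)-x(a')\|=L/q$. Any admissible distribution at a level between them satisfies

$$\mathbb E\bigl(\|Z-x(a)\|+\|Z-x(a')\|\bigr)\le L/q.$$

It is therefore supported on the segment $[x(a),x(a')]$. The predictor $f(z)=z_2/\epsilon$ has error at most $1/q$ at every level.

By the triangle inequality, $\mathbb B(u)$ contains every distribution within $L\epsilon$ of $Q^{a(u)}$, whatever the source. Put $a=a(u)$. Then $a(1-u)=1-a$ and $\|x(a)-x(1-a)\|\le\epsilon$. So $\delta_{x(a)}$ lies in both $\mathbb B(u)$ and $\mathbb B(1-u)$. For any head, the two worst-case errors sum to at least $|1-2u|$. Hence

$$\mathcal R^{\rm robust}\ge\frac1{3q+1}\sum_{u\in\mathcal U}|u-\tfrac12|=\frac q{2(3q+1)}\ge\frac17.\qquad∎$$

*Proof of Proposition 2(b).* Take $x(c)=(\cos2\pi c,\sin2\pi c)/(2\pi)$ and $L=2$. The curve has speed one.

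Let $f(z)=\arg(z)/(2\pi)\in[0,1)$, with $f(0)=0$. Fix $0<a<1$, and put $\delta_a'=\min(a,1-a)$. Let $\theta\le1/2$ be the distance from $f(z)$ to $a$ modulo one. Then

$$\|z-x(a)\|\ge\frac{\sin\min(2\pi\theta,\pi/2)}{2\pi}\ge\frac\theta\pi.$$

If $\theta<\delta_a'$, then $|f(z)-a|=\theta$. Otherwise $|f(z)-a|\le1\le\theta/\delta_a'$. In both cases

$$|f(z)-a|\le\pi\|z-x(a)\|/\delta_a'.$$

Each of the three levels assigned to $a$ thus has worst-case error $O(1/(q\delta_a'))$. The four levels assigned to $0$ or $1$ have error at most one. Averaging gives $V^\star=O(q^{-1}\log q)$.

Now consider any $L_H$-Lipschitz head. Since $\|x(a)-x(1-a)\|\le2a$, every calibration level $a\le1/(4(1+L_H))$ satisfies

$$r_a+r_{1-a}\ge1-2a-2L_Ha\ge\tfrac12.$$

There are at least $q/(4(1+L_H))$ such disjoint pairs. Each of the $2q$ unseen levels has $B(u)\ge\Lambda\epsilon=2L_H/(3q)$. Every weight is at least $1/(4q)$, so

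$$\sum_c\pi_cB(c)\ge\frac1{32(1+L_H)}+\frac{L_H}{3q}=\Omega(q^{-1/2}),$$

uniformly in $L_H$. ∎
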